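# One Dissenting Agent: Lower Bounds for Learning in Constrained Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Nash equilibria of constrained Markov potential games can be learned from polynomially many samples when all agents share one cost and one threshold. Jordan, Barakat and He (2024) asked how far these two requirements can be relaxed. We study agents who each answer to their own threshold. If the thresholds differ by at most $\delta$ and the Slater margin is $\zeta$, enforcing the smallest threshold gives a Nash gap of about $\delta/\zeta$. We prove that this is optimal, including the constant, once $\delta/\zeta$ is polynomially small in the number $m$ of agents. Any constant-factor improvement needs $2^{\Omega(m)}$ samples or exact gradients and is PPAD-hard. This holds for centralized algorithms, in one-state games with a common reward and a common cost, when only one agent has a different threshold. The proof rests on a new lower bound for unconstrained games: adding a single two-action player to an identical-interest game raises the query complexity of approximate equilibria from polynomial to exponential.

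## 1 INTRODUCTION

Constrained Markov games (Altman and Shwartz, 2000) describe agents who maximize their rewards while keeping their expected costs below given thresholds. Finding approximate Nash equilibria (NE) of general games takes exponentially many queries in the number of agents, even without constraints (Babichenko, 2016). Constrained Markov potential games (CMPGs) avoid this obstacle. Alatur et al. (2023) gave a turn-based algorithm with polynomial sample complexity. Jordan et al. (2024) gave an independent algorithm, iProxCMPG, that uses $\mathcal O(\epsilon^{-4})$ exact gradients or $\tilde{\mathcal O}(\epsilon^{-7})$ samples.

Both algorithms need the agents to agree on the constraint. In practice, one agent may keep a larger safety margin than the others, or read the cost from a slightly biased sensor. Remark 1 of Jordan et al. proposes two corresponding extensions: playerwise thresholds, and costs that differ between agents but admit a potential. For the first, it suggests enforcing the smallest threshold. This leaves the other agents with unused budget and hence with an incentive to deviate. We therefore ask:

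> *How accurately can equilibria of a CMPG be learned when the agents disagree slightly about the constraint?*

Our contributions are the following.

- We locate a sharp transition at accuracy $\delta/\zeta$. Enforcing the smallest threshold approaches this accuracy (Theorem 1). Beating it by any constant factor takes $2^{\Omega(m)}$ queries and is PPAD-hard (Theorem 3). The same lower bound holds for potential costs (Corollary 1).
- We prove exponential query complexity and PPAD-hardness for unconstrained two-action games in which all agents but one have the same payoff (Theorem 2).
- We show a limit that applies even with a common threshold. The certificate used in the analysis of iProxCMPG becomes exponentially hard to find if one agent measures reward in different units (Corollary 2).

**Table 1:** Known and new results. The constant $\eta>0$ is arbitrarily small.

| Setting | Accuracy | Complexity |
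|---|---|---|
| CMPG, common threshold | any $\epsilon$ | polynomial (Alatur et al., 2023; Jordan et al., 2024) |
| One state, thresholds within $\delta$ | $(1+\eta)\delta/\zeta$ | polynomial (**Theorem 1**) |
| One state, one threshold lower by $\delta$ | below $(1-\eta)\delta/\zeta$ | $2^{\Omega(m)}$ (**Theorem 3**) |
| Team and one zero-sum adversary | any $\epsilon$ | polynomial (Anagnostides et al., 2023) |
| Team and one two-action outsider | $\Theta(m^{-3})$ | $2^{\Omega(m)}$ (**Theorem 2**) |

**Related Works.** Table 1 places our results among the closest positive ones. Three further lines of work are relevant.

**Coupled Constraints.** Jordan and Kamgarpour (2025) obtain an $\mathcal O(\epsilon^{-3})$ iteration bound for static potential games with shared constraints. Coupled constraints are known to make zero-sum problems hard (Daskalakis et al., 2021; Bernasconi et al., 2024). In our constrained instances, all agents have the same objective.

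**Team Games.** A team facing one zero-sum adversary admits a fully polynomial approximation scheme (Anagnostides et al., 2023). Min-max optimization over product domains is PPAD-hard (Bernasconi and Castiglioni, 2026) and needs exponentially many queries (Bernasconi et al., 2026a). Zero-sum games between teams of two are PPAD-hard as well (Anagnostides et al., 2026; Bernasconi et al., 2026b). These constructions use high-dimensional strategy spaces on both sides, as do those of Chen et al. (2009) and Babichenko (2016). In Theorem 2, one side controls a single probability. We are not aware of an earlier superpolynomial query lower bound for that case at inverse-polynomial accuracy.

**Hidden Paths.** We use several established tools. Hidden-path lower bounds go back to Hirsch et al. (1989), and induced hypercube paths to Kautz (1958). Comparator players and rounding to well-supported equilibria appear in Daskalakis et al. (2009). Babichenko and Rubinstein (2021) combine gadgets at separated scales within one potential. Our write-then-erase encoding follows reversible computation (Bennett, 1973). Gaussian noise is a standard way to limit adaptive linear measurements (e.g., Price and Woodruff, 2013). The new ingredient is a gadget through which one scalar drives a team along an exponentially long path.

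## 2 PRELIMINARIES

We use the tabular model with random stopping of Jordan et al. (2024). Agents $0,\dots,m-1$ have at most $A_{\max}$ actions each and play a product $\pi$ of stationary policies. The rewards $r_i$ and the common cost $c$ take values in $[0,1]$, and agents maximize reward.

**Value Functions.** Let $\kappa$ be the smallest stopping probability. We write $V_{r_i}(\pi)$ and $V_c(\pi)$ for the expected totals over an episode multiplied by $\kappa$, so that they lie in $[0,1]$. In a CMPG there is a potential $\Phi$ whose change under any deviation of agent $i$ equals the change in $V_{r_i}$. Our *one-state games* have a constant stopping probability. Their values equal the expected stage payoffs and are multilinear in $\pi$.

**Nash Equilibria.** Agent $i$ has a threshold $\alpha_i\in[\alpha,\alpha+\delta]$, where $\alpha=\min_i\alpha_i$. As in Altman and Shwartz (2000), a deviating agent must respect its own threshold:
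$$\mathrm{Gap}(\pi):=\max\Big\{0,\ \max_i\sup_{\pi_i':\,V_c(\pi_i',\pi_{-i})\le\alpha_i}V_{r_i}(\pi_i',\pi_{-i})-V_{r_i}(\pi)\Big\}.$$
A policy is a *constrained $\epsilon$-NE* if $V_c(\pi)\le\alpha$ and $\mathrm{Gap}(\pi)\le\epsilon$. For $\delta=0$ this is the definition of Jordan et al. One could instead require every deviation to respect all thresholds. The larger thresholds would then play no role, and our lower bound does not concern that reading.

**Priced Policies.** A policy $\pi$ is *$\bar\epsilon$-priced* if $V_c(\pi)\le\alpha$ and some $\lambda\ge0$ satisfies $\lambda(\alpha-V_c(\pi))\le\bar\epsilon$ and
$$(V_{r_i}-\lambda V_c)(\pi_i',\pi_{-i})\le (V_{r_i}-\lambda V_c)(\pi)+\bar\epsilon\qquad\text{for all }i,\pi_i'.$$
This is an approximate normalized equilibrium in the sense of Rosen (1965). It is the certificate produced in the analysis of iProxCMPG (Jordan et al., Lemmas 3 and 4).

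**Learning Protocol.** Our lower bounds allow a centralized, randomized and adaptive learner. One *measurement* returns the exact value of any chosen linear combination of the entries of the payoff and cost tables. In our constrained instances, one step of play can be simulated with two measurements. Exact values and policy gradients for all agents take $\mathcal O(m)$ measurements.

A learner has *budget* $T$ if it makes at most $T$ measurements and outputs a list of at most $T$ policies. Allowing a list covers best-iterate guarantees.

## 3 HARD INSTANCES FOR CONSTRAINED MPGs

An *outsider game* is an unconstrained game with action sets $\{0,1\}$. Agents $1,\dots,m-1$ form a team with common payoff $R\in[0,1]$, and agent $0$ has payoff $R_0\in[0,1]$. Let $t$ be the probability that agent $0$ plays $1$.

It is tempting to solve such a game by bisection on $t$, since the team faces an easy potential game for each fixed $t$. However, the team equilibria found on the two sides of the limiting value of $t$ need not be close. We exploit this by making a curve of team equilibria fold back and forth in $t$ exponentially often.

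**Tracks.** A *track* is a set $X\subseteq\{0,1\}^n$ with a colouring $\chi:X\to\mathbb Z_4$ such that:

- **(T1)** Adjacent elements of $X$ have colours differing by $\pm1$. Each $x\in X$ has at most one neighbour of colour $\chi(x)+1$, its *successor*, and at most one of colour $\chi(x)-1$, its *predecessor*.
- **(T2)** The vectors $\mathbf 0$ and $\mathbf e_1$ belong to $X$, with colours $0$ and $1$. Every $x\in X\setminus\{\mathbf 0\}$ has $x_1=1$.

An *end* is an element of $X\setminus\{\mathbf 0\}$ that lacks a successor or a predecessor. Define four *phases* $\phi_0,\phi_1,\phi_2,\phi_3=(0,0),(1,0),(1,1),(0,1)$, indexed modulo 4, and let
$$Z:=\{(\phi_j,x):x\in X,\ j\in\{\chi(x),\chi(x)+1\}\}\subseteq\{0,1\}^{n+2}.$$
Let $W$ be the indicator of $Z$, extended multilinearly.

**The Outsider Game.** There are $m=n+6$ agents, each named after its probability of playing $1$. Besides $t$, they are a switch $g$, two clock agents $p,q$, two readers $u,v$, and a register $x_1,\dots,x_n$. With $h=10^{-3}$ and $\sigma=3t-2$, put
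$$\begin{aligned}U={}&7n\,g(\sigma+1)-6(1-g)\textstyle\sum_kx_k\\&+pq-p\sigma+q(\sigma-h)-4p(1-x_1)\\&+h^2\big[u(\sigma-h/2)+v(p+q-h/2)\big]+h^4\,W(u,v,x),\\ U_0={}&t\,(1/200-F),\qquad F:=p+q+1-W(u,v,x).\end{aligned}\tag{1}$$
Both functions are multilinear and bounded by $20m$ in absolute value. The payoffs are $R=\frac12+\frac U{50m}$ and $R_0=\frac12+\frac{U_0}{50m}$.

To see the mechanism, fix $x_1=1$ and keep only the second line of $U$. The clock equilibria with $p,q<1$ form a closed loop:

1. $p=q=0$ while $\sigma$ rises from $0$ to $h$.
2. $q$ rises to $h$.
3. $(p,q)=(h-\sigma,\sigma)$ while $\sigma$ returns to $0$.
4. $p$ falls to $0$.

Along this loop the readers pass through the four phases, and the register must advance along the track to keep $W=1$. The remaining terms connect the loop to the unique team equilibrium at $t=0$. The outsider is indifferent only when $F=1/200$. We will show that team equilibria attain this value only at an end of the track.

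**The Constrained Game.** Fix
$$c_0=h^{10}/32000,\qquad \rho=c_0m^{-3},\qquad c_1=c_0^3/384.$$
Given any outsider game and $\eta,\zeta\in(0,\frac12]$, define
$$\tau=\eta/4,\quad \nu=\tau\rho,\quad\beta=\frac{\zeta}{1-2\tau},\quad A=1-\nu+\nu R,\quad B=A-\nu^2R_0 .$$
Give agent $0$ a third action $\bot$. The common reward, common cost and thresholds of our one-state CMPG are
$$(r,c)=\begin{cases}(0,0)&\text{if }a_0=\bot,\\(A,\ \beta B)&\text{otherwise,}\end{cases}\qquad\alpha_0=\zeta,\qquad\alpha_i=\zeta+\delta\quad(i\ge1).\tag{2}$$
Agent $0$ exhausts its budget, so it maximizes reward per unit of cost, which is governed by $R_0$. The other agents have budget left, so they maximize reward, which is governed by $R$.

## 4 ACCURACY THRESHOLD AND SAMPLE COMPLEXITY

We use one assumption.

**Assumption 1.** There are $\zeta>0$ and an agent $j$ such that for every $\pi_{-j}$, some $\pi_j$ satisfies $V_c(\pi_j,\pi_{-j})\le\alpha-\zeta$.

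The games (2) are well behaved in the following respects.

- They satisfy Assumption 1 through the action $\bot$, which also provides a known strictly feasible policy.
- They satisfy the uniform Slater condition of Jordan et al. at threshold $\alpha$, for any proximal weight $L$. Starting from a feasible $\pi'$, move a fraction $s=\min\{1,\zeta/(4L)\}$ of agent $0$'s mass to $\bot$. The resulting $\pi$ has $V_c(\pi)+L\|\pi-\pi'\|^2\le(1-s)\zeta+2Ls^2\le\alpha-s\zeta/2$.
- They have exact constrained NE. If we drop the constraints of the agents $i\ge1$, the remaining feasible-set map is continuous with nonempty convex values. Debreu's (1952) theorem then gives an equilibrium, and it satisfies the dropped constraints.

**Above the Threshold.** We first quantify what enforcing the smallest threshold achieves.

**Theorem 1.** *Let Assumption 1 hold, with $\delta\le\zeta$ and $0<\bar\epsilon\le1$. Every $\bar\epsilon$-priced policy is a constrained $(\delta/\zeta+4\bar\epsilon)$-NE. In a one-state CMPG, such a policy can be found with probability $0.99$ from $\mathrm{poly}(m,A_{\max},1/\zeta,1/\bar\epsilon)$ steps of play.*

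The proof, in Appendix A.1, uses standard multiplier and penalty arguments. The first statement holds for any number of states.

**Unconstrained Case.** The source of hardness is the following result.

**Theorem 2.** *Let $m$ be sufficiently large. For every learner with budget $2^{m/25}$, there is an outsider game on which its list contains a $\rho$-NE with probability at most $2^{-m/50}$. When the payoffs are given by circuits, finding a $\rho$-NE of an outsider game is PPAD-hard.*

*Proof idea.* In (1) the outsider must mix, so $F\approx1/200$. The readers and the register then lie in $Z$ with high probability. Away from the ends of the track, the team's incentives improve this to $F<3h$, a contradiction. Every equilibrium therefore reveals an end. We hide the end using a random track, and add a little noise so that exact arithmetic does not help. See Appendix A.2. ∎

**Below the Threshold.** We can now state the matching lower bound.

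**Theorem 3.** *Let $m$ be sufficiently large, $\eta,\zeta\in(0,\frac12]$ and $0<\delta\le c_1\zeta\eta^3m^{-9}$. For every learner with budget $2^{m/25}$, there is a game of the form (2) such that, with probability at least $1-2^{-m/50}$, every listed policy satisfies*
$$\mathrm{Gap}(\pi)\ \ge\ \frac{1-\eta}{\zeta}\big(\alpha+\delta-V_c(\pi)\big).\tag{3}$$
*In particular, none of them is a constrained $\epsilon$-NE with $\epsilon<(1-\eta)\delta/\zeta$. For fixed rational $\eta,\zeta$ and $\delta=c_1\zeta\eta^3m^{-9}$, finding such an equilibrium is PPAD-hard when $r$ and $c$ are given by circuits.*

*Proof idea.* A team member with regret above $\rho$ in the outsider game can turn spare budget into reward at a rate of almost $1/\zeta$. A policy violating (3) therefore induces a $\rho$-NE of that game. See Appendix A.3. ∎

**Remark 1.** Inequality (3) also excludes guarantees in expectation, which is the form used by Jordan et al. Its right side is at most 2. Hence any entry $\pi$ of the list with $\mathbb E V_c(\pi)\le\alpha$ has $\mathbb E\,\mathrm{Gap}(\pi)\ge(1-\eta)\delta/\zeta-2^{1-m/50}$.

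**Corollary 1 (Potential costs).** *Theorem 3 also holds when all thresholds are equal and each agent $i$ is constrained by its own cost $c_i$, where the costs admit a potential and only $c_0$ differs from the others.*

**Corollary 2 (Units of reward).** *In (2), give all agents the threshold $\zeta$, and multiply agent $0$'s reward by $1-2\eta$, where $\eta\le\frac14$. Constrained $\epsilon$-NE remain learnable from polynomially many samples. Finding an $\bar\epsilon$-priced policy with $\bar\epsilon<c_1\eta^4m^{-9}/4$ requires budget $2^{\Omega(m)}$.*

## 5 CONCLUSION

When agents answer to their own constraints, polynomial guarantees for CMPGs survive a disagreement of size $\delta$ only down to accuracy $\delta/\zeta$. One dissenting agent suffices to make higher accuracy exponentially costly, even with centralization and exact gradients.

Our lower bound needs $\delta/\zeta$ to be polynomially small in $m$, and we have not optimized its exponents or constants. The case of constant $\delta/\zeta$ remains open. It would also be interesting to prove the PPAD-hardness in Theorem 2 for explicit representations such as polymatrix games.

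# Supplementary Materials

## A PROOFS FOR SECTION 4

### A.1 Proof of Theorem 1 — Above the Threshold

**Step 1: Bounding the gap.** Let $\pi$ be $\bar\epsilon$-priced with multiplier $\lambda$. The deviation in Assumption 1 gives
$$-\lambda(\alpha-\zeta)\le1-\lambda V_c(\pi)+\bar\epsilon\le1-\lambda\alpha+2\bar\epsilon,$$
so $\lambda\le(1+2\bar\epsilon)/\zeta$. A deviation of cost at most $\alpha+\delta$ therefore gains at most
$$\bar\epsilon+\lambda(\alpha+\delta-V_c(\pi))\le2\bar\epsilon+\lambda\delta\le\delta/\zeta+4\bar\epsilon.\tag{4}$$

**Step 2: Finding a priced policy.** Put $e=\bar\epsilon\zeta/2$, $L=2/(\zeta e)$ and $\psi(V)=\frac L2(V-\alpha+e)_+^2$. At the current policy $\pi$, let $\lambda=\psi'(V_c(\pi))$. Call the increase in $V_{r_i}-\lambda V_c$ under a deviation of agent $i$ its *advantage*.

In each round, estimate the advantages of all pure deviations to within $e/4$. Since $\lambda\le L$ and $\lambda$ is $L$-Lipschitz in $V_c$, Hoeffding's inequality shows that polynomially many samples suffice. Stop if no estimate exceeds $3e/4$. Otherwise, move a fraction $s=e/(2L)$ toward a deviation whose estimate does.

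By multilinearity, each move raises $\Phi-\psi(V_c)$ by at least $se/2-Ls^2/2=e^2/(8L)$. The range of $\Phi$ is at most $m$, as one sees by changing one agent at a time. Also $0\le\psi\le L$ on $[0,1]$. The number of rounds is thus polynomial, and a union bound covers all the estimates.

At termination, every advantage is at most $e$. If $V_c(\pi)>\alpha$, then $\lambda>2/\zeta$, and the deviation in Assumption 1 would have advantage above 1. Hence $V_c(\pi)\le\alpha$ and $\lambda\le2/\zeta$. Finally, $\lambda=0$ unless $\alpha-V_c(\pi)<e$, so $\lambda(\alpha-V_c(\pi))\le2e/\zeta=\bar\epsilon$. ∎

### A.2 Proof of Theorem 2 — Unconstrained Case

**Notation.** The *mode* of a product distribution on a hypercube takes the likelier value in each coordinate, with ties resolved to $0$. A *square* is the vertex set of a two-dimensional face.

We first show that a product distribution concentrated on a set without squares has a heavy mode.

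**Lemma 1.** *If a set $Z$ contains no square and has probability at least $0.99$ under a product distribution, then the mode has probability at least $1/4$.*

*Proof.* Let $\frac12\ge f_1\ge f_2\ge\cdots$ be the probabilities that the coordinates differ from the mode. If $\sum_{i\ge2}f_i<\frac12$, the mode has probability at least $(1-f_1)(1-\sum_{i\ge2}f_i)\ge\frac14$. We show that the opposite case is impossible.

Suppose $\sum_{i\ge2}f_i\ge\frac12$. Let $J_1$ be the shortest initial segment of indices whose sum is at least $\frac14$. By the ordering, the sum over $J_1\setminus\{1\}$ is below $\frac14$. So there is also a shortest following segment $J_2$ with sum at least $\frac14$. Both sums lie in $[\frac14,\frac12]$.

Take two independent samples, and consider a segment with sum $f\in[\frac14,\frac12]$. On this segment, a sample equals the mode with probability at least $1-f$. It differs from the mode in exactly one place with probability at least $f(1-f)$. The two samples therefore differ in exactly one place of the segment with probability at least $2f(1-f)^2\ge\frac14$.

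Form four points by copying the second sample into the first on $\emptyset$, $J_1$, $J_2$ and $J_1\cup J_2$. Each point has the original distribution. With probability at least $\frac1{16}$ they form a square, in which case one of them is outside $Z$. This gives $4\cdot0.01\ge\frac1{16}$, which is false. ∎

Next we record the local structure of $Z$. Let $z=(\phi_j,y)\in Z$. By (T1), at most one register flip keeps $z$ in $Z$. It leads to the predecessor of $y$ if $j=\chi(y)$, and to the successor if $j=\chi(y)+1$. If this flip exists and leads to $y'$, then
$$\text{one of }y,y'\text{ is paired in }Z\text{ with }\phi_{j-1},\phi_j,\text{ and the other with }\phi_j,\phi_{j+1}.\tag{5}$$

It follows that $Z$ contains no square. A square in two register directions would need two such flips. A square in the two reader directions would pair one element of $X$ with four phases. A square with one direction of each kind would give adjacent elements the same colour.

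An agent's *incentive* is the derivative of $U$ with respect to its own variable, or of $U_0$ for the outsider. A profile is *stable* if every agent with incentive above $h^5$ plays $1$ and every agent with incentive below $-h^5$ plays $0$.

**Lemma 2.** *In every stable profile of (1), the mode of the register is an end of the track.*

*Proof.* We will use the derivatives
$$\begin{aligned}\partial_gU&=7n(\sigma+1)+6\textstyle\sum_kx_k,&\partial_pU&=q-\sigma-4(1-x_1)+h^2v,\\ \partial_{x_k}U&=-6(1-g)+4p\,\mathbf 1_{k=1}+h^4\partial_{x_k}W,&\partial_qU&=p+\sigma-h+h^2v.\end{aligned}$$
Put $\theta=2h^2=h/500$. All partial derivatives of $W$ lie in $[-1,1]$, so stability gives
$$p>0\Rightarrow q\ge\sigma-\theta,\qquad q>0\Rightarrow p\ge h-\sigma-\theta,\tag{6}$$
$$\begin{aligned}u>0&\Rightarrow\sigma\ge\tfrac h2-\theta,&u<1&\Rightarrow\sigma\le\tfrac h2+\theta,\\v>0&\Rightarrow p+q\ge\tfrac h2-\theta,&v<1&\Rightarrow p+q\le\tfrac h2+\theta.\end{aligned}\tag{7}$$

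**Step 1: The outsider mixes.** Suppose $t=0$, so that $\sigma=-2$. The derivatives force, in order, $g=0$, $x=\mathbf 0$, $p=0$ and $q=0$. Then (7) gives $u=v=0$. Thus $F=0$, which forces $t=1$, a contradiction.

Suppose $t=1$. Then $\partial_qU\ge1-h$, so $q=1$ and $F\ge1$. This forces $t=0$, again a contradiction. Therefore $0<t<1$ and
$$|F-1/200|\le h^5.\tag{8}$$
In particular, $p$, $q$ and $1-W$ are each at most $0.01$.

**Step 2: At most one reader mixes.** If $0<u<1$, then $|\sigma-h/2|\le\theta$. By (6), $p>0$ holds exactly when $q>0$, and in that case $p+q\ge h-2\theta$. Whether $p+q=0$ or $p+q\ge h-2\theta$, (7) makes $v$ pure.

**Step 3: Locked coordinates.** By Lemma 1, the mode $z=(\phi_j,y)$ of $(u,v,x)$ has probability at least $\frac14$. Hence $z\in Z$. Call a register coordinate $k$ *locked* if flipping it takes $z$ outside $Z$.

For a locked $k$, the flipped point has probability at least $|x_k-y_k|/4$ and at most $0.01$. So $|x_k-y_k|\le0.04$.

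Moreover, setting $x_k=y_k$ makes $W\ge0.98$, since this conditions on an event of probability at least $\frac12$. Setting $x_k=1-y_k$ makes $W\le\frac34$. Consequently,
$$\partial_{x_k}W\text{ points toward }y_k\text{ and has magnitude at least }1/5.\tag{9}$$

Assume from now on that $y$ is not an end.

**Step 4: The mode is not $(\phi_0,\mathbf 0)$.** At that point, all register coordinates are locked. Then $x_1\le0.04$ and $\partial_pU\le0.01+2-3.84+h^2$, so $p=0$. By (9), $\partial_{x_k}U\le-h^4/5$ for every $k$, so $x=\mathbf 0$.

Since $u<1$, (7) gives $\sigma\le h/2+\theta$. Now (6) gives $q=0$, and (7) gives $v=0$. Both $(\phi_0,\mathbf 0)$ and $(\phi_1,\mathbf 0)$ lie in $Z$, so $F=0$. This contradicts (8).

**Step 5: The clock variables are small.** By Step 4 and the assumption on $y$, exactly one register coordinate $k^*$ is not locked. Let $y'$ be $y$ with this coordinate flipped.

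- *Case $k^*=1$.* By (T2), $\{y,y'\}=\{\mathbf 0,\mathbf e_1\}$, so $\phi_j=(1,0)$. Hence $u>0$ and $v<1$, and (7) gives $\sigma\ge h/2-\theta$ and $p+q\le h/2+\theta$. In particular $g=1$. If $p>0$, then (6) gives $q>0$ and $p+q\ge h-2\theta$, which is too large. So $p=0$.
- *Case $k^*\ne1$.* By (T2), $y_1=1$. Coordinate 1 is locked, so $x_1\ge0.96$. Since $p<1$, we have $\partial_pU\le h^5$, which gives $\sigma\ge-0.17$ and therefore $g=1$. By (9), $\partial_{x_1}U\ge h^4/5$, so $x_1=1$. Adding $\partial_pU\le h^5$ and $\partial_qU\le h^5$ now gives $p+q\le h+2h^5$.

**Step 6: Contradiction.** In both cases, $\partial_{x_k}U=h^4\partial_{x_k}W$ for all $k$. The only possible exception is $k=1$ in the second case, where we already know $x_1=y_1$. By (9), every locked coordinate thus satisfies $x_k=y_k$.

By Step 2, the readers are supported on $\{\phi_{j-1},\phi_j\}$ or on $\{\phi_j,\phi_{j+1}\}$. By (5), one pure value of $x_{k^*}$ therefore makes $W=1$. If $W<1-h$, the incentive toward that value would exceed $h^5$, and stability would force $W=1$. So $W\ge1-h$, and $F\le2h+2h^5$. This contradicts (8). ∎

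The conclusion carries over to approximate equilibria.

**Lemma 3.** *In every $2\rho$-NE of the outsider game built from (1), the mode of the register is an end.*

*Proof.* In the units of $U$ and $U_0$, every regret is at most $100m\rho$. Simultaneously move each agent whose incentive exceeds $h^5/2$ in absolute value to its better action. Each probability changes by at most $200m\rho/h^5<\frac12$, so the mode is unchanged.

Second derivatives are bounded by $80m$. Every incentive therefore changes by at most $80m^2\cdot200m\rho/h^5=h^5/2$. The new profile is stable, and Lemma 2 applies. ∎

We now encode End-of-Line, the problem that defines PPAD (Papadimitriou, 1994; Daskalakis et al., 2009). An instance is a directed graph on $\{0,1\}^d$, given by successor and predecessor circuits, with all in- and out-degrees at most one. The vertex $0^d$ has an outgoing arc and no incoming arc. A solution is any other vertex of total degree one. We may take $d$ even.

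**Lemma 4.** *For $n\ge6d+1$, every End-of-Line instance yields a track in $\{0,1\}^n$ whose membership and colours are computable in polynomial time. A solution can be read off from any end by a fixed polynomial-time map.*

*Proof.* **Step 1: Encoding.** Replace each nonisolated vertex $w$ by nodes $(w,0)\to(w,1)\to(w,2)$, and each arc $w\to w'$ by $(w,2)\to(w',0)$.

Arrange $3d$ cells in a ring of three blocks, indexed modulo 3. A cell has two bits: $00$ is blank, and $10$ and $01$ store the two binary symbols. Encode $(w,j)$ by writing $w$ in block $j$ and leaving the rest blank. Traverse an arc $(w,j)\to(w',j+1)$ by writing $w'$ into block $j+1$ from left to right, and then erasing block $j$ from left to right. Each step flips one bit. Call the strings that occur *words*.

**Step 2: Adjacency.** The *pattern* of a word is its set of nonblank cells. The procedure cycles through $6d$ patterns, each an interval of the ring that contains a complete block. Because degrees are at most one, a word is determined by its pattern and the contents of any one complete block.

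Deleting a cell from a pattern either disconnects it, destroys its only complete block, or gives a neighbouring pattern in the cycle. Adjacent words thus have consecutive patterns.

Two neighbours of a word that have the same pattern must coincide. Indeed, the smaller of the two patterns involved contains a complete block, on which all three words agree.

**Step 3: The track.** Number the patterns cyclically from $0$, starting with that of $(0^d,0)$. Colour each word by one plus its pattern number, modulo 4. This is consistent because $4$ divides $6d$.

XOR every word with the word of $(0^d,0)$, prepend a bit $1$, and pad with zeros to length $n$. Finally add $\mathbf 0$, with colour $0$. Property (T2) holds by construction. Property (T1) follows from Step 2 and from the absence of an arc into $0^d$.

Every word in the interior of a path or on a cycle has both neighbours, and the first word has predecessor $\mathbf 0$. An end therefore encodes a node $(w,0)$ or $(w,2)$ where $w$ is a solution. ∎

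*Proof of Theorem 2.* Lemmas 3 and 4 give PPAD-hardness. It remains to prove the measurement bound.

**Step 1: A random instance.** Let $d$ be the largest even integer with $6d+7\le m$, so that $d\ge m/6-4$. Put $N=\lfloor2^{d/4}\rfloor$. For large $m$, the budget $T=\lfloor 2^{m/25}\rfloor$ is less than $N$.

Let $w_0=0^d$, and draw $w_1,\dots,w_N$ independently and uniformly from $\{0,1\}^d$. Apply the encoding of Lemma 4 to the walk $w_0\to\dots\to w_k$, and call the resulting set of phase–register pairs $Z_k$. Colours depend only on patterns, so $Z_k$ is defined even when labels repeat. Let $W_k$ be its indicator, and put $Z=Z_N$ and $W=W_N$.

In (1), replace the table $W$ by $W+\xi$. Here $\xi$ has independent $\mathcal N(0,\varsigma^2)$ entries, with $\varsigma=\rho/m$. Call the instance *valid* if the labels are distinct and $\|\xi\|_\infty\le\rho$. It is invalid with probability at most
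$$(N+1)^22^{-d}+2^{m+1}e^{-m^2/2}\le\tfrac12 .$$

In a valid instance, the noise changes each payoff by at most $\rho/(50m)$, so payoffs stay in $[0,1]$. Any $\rho$-NE is then a $2\rho$-NE of the noiseless game. By Lemmas 3 and 4, it decodes to $w_N$.

**Step 2: An ideal experiment.** Fix the learner's random seed, and enforce its budget on invalid instances too. Every measurement is a known affine function of $W+\xi$. By Gram–Schmidt, we may assume that the learner observes $\langle\ell_k,W+\xi\rangle$ for adaptively chosen orthonormal vectors $\ell_1,\dots,\ell_T$. Given the labels and the earlier answers, the $k$-th answer has law $\mathcal N(\langle\ell_k,W\rangle,\varsigma^2)$.

In the *ideal experiment*, draw this answer from $\mathcal N(\langle\ell_k,W_k\rangle,\varsigma^2)$ instead. There, $\ell_k$ is independent of $w_k,\dots,w_N$, and the output is independent of $w_N$. Some listed profile decodes to $w_N$ with probability at most $N2^{-d}$.

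**Step 3: Comparing the experiments.** The set $Z\setminus Z_k$ has at most $12dN$ points. Each comes from a word with a complete block equal to one of $w_k,\dots,w_N$. A word has at most two complete blocks. So, given $\ell_k$ in the ideal experiment, any fixed point lies in $Z\setminus Z_k$ with probability at most $2N2^{-d}$. By Cauchy–Schwarz,
$$\mathbb E_{\rm ideal}\langle\ell_k,W-W_k\rangle^2\le12dN\ \mathbb E_{\rm ideal}\sum_{z\in Z\setminus Z_k}\ell_k(z)^2\le24dN^22^{-d}.$$
The chain rule, applied to the joint law of labels and answers, gives
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{T\cdot24dN^22^{-d}}{2\varsigma^2}\le12d\,\varsigma^{-2}\,2^{-d/4}.$$

By Pinsker's inequality, some profile in the real list decodes to $w_N$ with probability at most $\mathrm{poly}(m)\,2^{-m/48}$. The same bound holds after averaging over the seed, and conditioning on validity at most doubles it. For large $m$, some valid instance therefore has success probability at most $2^{-m/50}$. ∎

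### A.3 Proof of Theorem 3 — Below the Threshold

**Notation.** For a policy $\pi$ of (2), let $s$ be the probability that agent $0$ avoids $\bot$. Let $\hat\pi$ be the profile of the outsider game obtained by conditioning on this event, with $t=0$ if $s=0$. We evaluate $A$, $B$ and $R_0$ at $\hat\pi$, so that $V_r(\pi)=sA$ and $V:=V_c(\pi)=\beta sB$.

**Lemma 5.** *If $0<\delta\le c_1\zeta\eta^3m^{-9}$ and $\pi$ violates (3), then $\hat\pi$ is a $\rho$-NE of the outsider game.*

*Proof.* Put $\Lambda=(1-4\tau)/\zeta$, $b=\zeta+\delta-V$ and $\Gamma=\delta/(\tau\zeta)$. The two hypotheses read
$$\Gamma\le\nu^2\rho/6,\qquad 0\le\mathrm{Gap}(\pi)<\Lambda b .$$
In particular $b>0$. At every profile we have $1-2\nu\le B\le A\le1$, and hence $\beta B\ge\zeta$.

Agent $0$ may choose any conditional strategy, with resulting values $A'$ and $B'$, and avoid $\bot$ with probability $\zeta/(\beta B')\le1$. This deviation costs exactly $\zeta$, so
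$$\mathrm{Gap}(\pi)\ge\frac\zeta\beta\,\frac{A'}{B'}-\frac V\beta\,\frac AB.\tag{10}$$

**Step 1: The budget is almost exhausted.** If $V<\zeta$, apply (10) with the conditional strategy unchanged. This gives
$$(1-2\tau)(\zeta-V)<(1-4\tau)(\zeta-V+\delta).$$
So in all cases $\zeta-V<\delta/(2\tau)$. It follows that
$$b<\delta/\tau,\qquad\mathrm{Gap}(\pi)<\Gamma,\qquad s\ge V/\beta\ge(1-\Gamma/2)(1-2\tau)\ge\tfrac12 .$$

**Step 2: The team has small regret.** Suppose an agent $i\ge1$ can raise $R$ by $D>\rho$. In the constrained game, this deviation raises the reward by $\Delta_r=s\nu D$. It changes the cost by
$$\Delta_c\le\beta s(\nu D+\nu^2)\le\beta(1+\tau)\Delta_r\le\Delta_r/\Lambda,$$
where the last step uses $(1+\tau)(1-4\tau)\le1-2\tau$.

If $\Delta_c\le b$, the deviation is allowed and gains at least $\nu\rho/2\ge\Gamma$. Otherwise, moving a fraction $b/\Delta_c$ toward it is allowed and gains at least $\Lambda b$. Each alternative contradicts a bound on $\mathrm{Gap}(\pi)$.

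**Step 3: The outsider has small regret.** Suppose agent $0$ can raise $R_0$ to $R_0'>R_0+\rho$. We have $A/B=1+\nu^2R_0/B$ and $0\le1/B-1\le4\nu\le\rho/2$. Therefore
$$\frac{A'}{B'}-\frac AB\ge\nu^2\big(R_0'-R_0-\rho/2\big)\ge\nu^2\rho/2\ge3\Gamma .$$
Now use $\zeta/\beta\ge\frac34$, $V-\zeta<\delta$ and $A/(\beta B)\le1/\zeta$ in (10). This yields $\mathrm{Gap}(\pi)\ge\frac94\Gamma-\delta/\zeta>\Gamma$, contradicting Step 1. ∎

*Proof of Theorem 3.* The tables $r$ and $c$ are known affine functions of $R$ and $R_0$. A learner for (2), followed by the map $\pi\mapsto\hat\pi$, is therefore a learner for outsider games with the same budget. Circuits for $R$ and $R_0$ also give circuits for $r$ and $c$. Both claims follow from Lemma 5 and Theorem 2. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* In (2), give agent $0$ the cost $c+\delta$ and every other agent the cost $c$, and set all thresholds to $\zeta+\delta$. These costs lie in $[0,1]$ because $\beta\le\frac23$, and $V_c$ is a potential for them. Every agent's constraint is the same as before. ∎

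*Proof of Corollary 2.* Undoing the rescaling and applying Theorem 1 with $\delta=0$ proves the first claim.

For the second, let $\pi$ be $\bar\epsilon$-priced in the rescaled game. Agent $0$'s deviation to $\bot$ gives $\lambda\zeta\le1-2\eta+2\bar\epsilon$. Now regard $\pi$ as a policy of (2) with $\delta=c_1\zeta\eta^3m^{-9}$. As in (4), an agent $i\ge1$ gains at most $2\bar\epsilon+\lambda\delta$. Agent $0$ gains at most $2\bar\epsilon/(1-2\eta)\le4\bar\epsilon$. Thus $\pi$ is feasible and
$$\mathrm{Gap}(\pi)\le(1-2\eta)\delta/\zeta+4\bar\epsilon<(1-\eta)\delta/\zeta .$$
Measurements of the rescaled game are measurements of (2), so Theorem 3 applies. ∎
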